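# The Optimal Form of Trace–Inverse Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**—The normalized trace–inverse $M_n$ of the covariance matrix of $n$ consecutive samples of a stationary process is known to be non-decreasing. We study how far this can be strengthened. For real scalar processes with nonsingular covariance matrices, we bound $M_{n+1}-M_n$ from below by a multiple of $M_n-M_1$, with the best constant for every $n\ge2$. The smallest fraction of a finite total growth $M_\infty-M_1$ that can remain after $n$ samples is $(2+o(1))/(n\ln n)$, whereas for entropy it is $1/n$. We also determine the best constant relating any three terms up to logarithmic factors, and show that finitely many linear inequalities generate all those among $M_1,\dots,M_n$ if and only if $n\le3$. In contrast, every finite, positive, strictly increasing sequence is attained by the subset averages of a non-stationary process, and by a stationary vector process of large enough dimension.

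**Index Terms**—Trace–inverse, two-sided prediction, Toeplitz matrices, information inequalities, minimum delay.

## I. Introduction

The normalized entropy $H_n=h(X_1,\dots,X_n)/n$ of a stationary process is more than monotone. The increments of $nH_n$ are conditional entropies given a growing past, so $nH_n$ is concave [1, Ch. 4.2]. When the entropies are finite, this reads

$$H_n-H_m\ \ge\ k\,\frac{1-n/m}{n-k}\,(H_k-H_n),\qquad 1\le k<n<m\le\infty. \tag{1}$$

Thus, memory that shows in a short window forces a further decrease in every longer one. Gaussian first-order autoregressive (AR) processes attain equality in (1). Moreover, every concave sequence starting from $0$ is the sequence of joint entropies of a stationary Gaussian process, because the reflection coefficients can be chosen freely.

Khina, Yeredor, and Zamir [2] proposed measuring memory by the normalized trace–inverse (Tin)

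$$M_n\triangleq\tfrac1n\operatorname{tr}\mathbf C_n^{-1},$$

where $\mathbf C_n$ is the covariance matrix of $n$ consecutive samples. Its limit $M_\infty$ is the reciprocal of the linear minimum mean square error (LMMSE) in estimating one sample from all the others. Georgiou [3] had earlier used this limit as a criterion for spectral completion. The main result of [2] is that $M_n\le M_{n+1}$, with equality for nonsingular matrices only when $\mathbf C_{n+1}$ is a multiple of the identity. A parallel result is proved there for averages over subsets of a non-stationary process.

These results leave open whether the Tin obeys any counterpart of (1). For a fixed smooth positive spectrum, Widom's trace formula [4] gives $M_\infty-M_n=c/n+o(1/n)$. The constant and the error term depend on the spectrum, however, so no universal inequality follows.

In this work, we show that a counterpart exists for scalar processes, and that it differs from (1): the factor $k$ is replaced by a quantity between orders $1/\ln n$ and $\ln n$. We compute this quantity exactly for $k=1$, $m=n+1$. We show that it is asymptotic to $2/\ln(n/k)$ in a range that includes $k\le n^{1-\epsilon}$ for every fixed $\epsilon>0$. The matching examples come from prediction filters that vanish at $k$ frequencies and have almost no delay. We know of no earlier uniform bounds of this kind.

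The paper is arranged as follows. Sec. II states the main results, and Secs. III and IV prove them, with two technical lemmas left to the appendices. Sec. V compares the linear inequalities for the Tin with those for entropy. Sec. VI treats non-stationary and vector processes, and Sec. VII discusses what remains open.

### A. Notation

Outside Sec. VI, a *process* is real, scalar, zero-mean, and wide-sense stationary (WSS), with covariances $c_\ell$ and with every $\mathbf C_n$ positive definite (PD). We write $[n]\triangleq\{1,\dots,n\}$, $\eta_n\triangleq\sum_{\ell=1}^n1/\ell$, and $j=\sqrt{-1}$.

The symbol $\int$ denotes the average over the unit circle. The corresponding inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum modulus on the circle. Vectors are identified with polynomials through their coefficients. The *energy* and *delay* of $F(z)=\sum_{\ell\ge0}f_\ell z^\ell$ are

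$$E(F)\triangleq\sum_\ell|f_\ell|^2=\|F\|^2,\qquad D(F)\triangleq\sum_\ell \ell\,|f_\ell|^2 .$$

Results of [2] are numbered as in its arXiv version.

## II. Growth of the Trace–Inverse for Stationary Processes

Let $\tau_n$ be the unique solution in $(0,1)$ of

$$\sum_{\ell=1}^n\frac{\tau}{\ell-\tau}=1. \tag{2}$$

The first term gives $\tau_n\le1/2$. Hence $\eta_n\le1/\tau_n\le\eta_n+2$, and $1/\tau_n=\ln n+O(1)$.

**Theorem 1** (Optimal monotonicity). *Every process satisfies, for all $n\ge2$,*

$$M_{n+1}-M_n\ \ge\ \frac{2\tau_n}{(n+1)(n-2\tau_n)}\,(M_n-M_1). \tag{3}$$

*For each $n$, the constant cannot be increased.*

For example, $\tau_2=1-1/\sqrt3$, so that $M_3-M_2\ge\frac{\sqrt3-1}{3}(M_2-M_1)$. To treat three arbitrary orders, we normalize as in (1).

**Definition 1** (Growth constant). For $1\le k<n<m\le\infty$, let $\Gamma(k,n,m)$ be the largest constant such that every process satisfies

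$$M_m-M_n\ \ge\ \Gamma(k,n,m)\,\frac{1-n/m}{n-k}\,(M_n-M_k).$$

Monotonicity says that $\Gamma\ge0$. The corresponding constant for entropy is $k$.

**Theorem 2** (Three-term inequalities).

*(a) For all $1\le k<n<m\le\infty$,*
$$\frac1{4\eta_{2n}}\le\Gamma(k,n,m)\le215\lceil\ln n\rceil .$$

*(b) If $n/k\to\infty$, then $\Gamma(k,n,m)\ge(2-o(1))/\ln(n/k)$. If also $\ln(n/k)/\ln\ln n\to\infty$, then*
$$\Gamma(k,n,m)=\frac{2+o(1)}{\ln(n/k)} .$$
*Both statements are uniform in $m$.*

*(c) For all $n\ge2$,*
$$\frac{n-1}{n+1}\le\Gamma(n-1,n,n+1)\le n\sin\frac{\pi}{n+1}-1<\pi-1 .$$

Taking $k=1$ and $m=\infty$ in (b) shows how quickly the two-sided prediction limit can be approached.

**Corollary 1** (Fastest convergence). *Over all non-white processes with $M_\infty<\infty$,*

$$\inf\ \frac{M_\infty-M_n}{M_\infty-M_1}=\frac{2+o(1)}{n\ln n},\qquad n\to\infty .$$

The infimum is taken separately for each $n$.

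## III. Proof of Th. 1 via the Delay of Prediction Filters

Let $A_n(z)=\sum_{\ell=0}^na_\ell z^\ell$ be the one-sided prediction-error filter of order $n$, scaled so that $a_0>0$ and $\sum_\ell a_\ell X_{-\ell}$ has unit variance. Put $E_n\triangleq E(A_n)$ and $D_n\triangleq D(A_n)$. Rescaling the process multiplies all of $M_n,E_n,D_n$ by the same factor. We use two standard facts [5, Secs. 1.5 and 1.7].

- $A_n$ has no zeros in the closed unit disc, and the AR process with spectrum $1/|A_n|^2$ has the same $\mathbf C_{n+1}$ as the given process.
- The Levinson recursion holds:
$$A_n(z)=\cosh t\;A_{n-1}(z)+\sinh t\;z^nA_{n-1}(1/z). \tag{4}$$
For fixed $\mathbf C_n$, the parameter $t$ ranges over $\mathbb R$ as $c_n$ ranges over the values that make $\mathbf C_{n+1}$ PD.

We also need [2, Corol. 2]. It states that if a real polynomial $A$ of degree at most $n$ has no zeros in the closed unit disc, then the process with spectrum $1/|A|^2$ satisfies

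$$M_l=E(A)-2D(A)/l,\qquad l\ge n. \tag{5}$$

Applying this to $A_n$ with $l=n$ and $l=n+1$, and using $E_0=M_1$, gives for every process

$$M_n=E_n-\frac{2D_n}{n},\qquad M_{n+1}-M_n=\frac{2D_n}{n(n+1)},\qquad nM_n=\sum_{i=0}^{n-1}E_i. \tag{6}$$

Our lower bounds therefore amount to lower bounds on the delay.

**Lemma 1** (Delay bound). *For every process and $n\ge1$, $\ E_n-M_1\le D_n/\tau_n$.*

*Proof:* Let $U=\sum_{\ell=1}^na_\ell X_{-\ell}$. The prediction error $a_0X_0+U$ has unit variance and is uncorrelated with $U$. Hence $a_0^2c_0=1+\operatorname{Var}U$. Since $M_1=1/c_0$, the triangle inequality gives

$$a_0^2-M_1\le\Big(\sum_{\ell=1}^n|a_\ell|\Big)^2. \tag{7}$$

By the Cauchy–Schwarz inequality and (2), the right side is at most $\sum_{\ell=1}^n(\ell/\tau_n-1)a_\ell^2$. Add $\sum_{\ell=1}^na_\ell^2$ to both sides. ∎

All our upper bounds on $\Gamma$ come from the next lemma.

**Lemma 2** (Examples from spectral nulls). *Let $k<n$, and let $F\ne0$ be a real polynomial of degree at most $n$ with at least $k$ distinct zeros on the unit circle. If $D(F)\le\tau E(F)$ with $\tau<n/2$, then*

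$$\Gamma(k,n,m)\le\frac{2\tau(n-k)}{n-2\tau},\qquad n<m\le\infty .$$

*Proof:* For $|\zeta|<1$, replacing a factor $z-\zeta$ of $F$ by $1-\bar\zeta z$ preserves $|F|$ on the circle and lowers $D(F)$ by $(1-|\zeta|^2)E\big(F/(z-\zeta)\big)$. This is the classical minimum-delay property of minimum-phase filters. After all such factors are replaced, the polynomial is again real. We may thus assume that $F$ has no zeros in the open disc.

Consider the process with spectrum $1/|F(\rho z)|^2$, and let $\rho\uparrow1$. By (5), $M_l\to E(F)-2D(F)/l$ for $n\le l\le\infty$.

We claim that $M_k\to0$. Otherwise, the least eigenvalue of $\mathbf C_k$ stays bounded along a sequence $\rho_i\uparrow1$. Passing to a subsequence, we get unit-norm polynomials $q_i\to q$ of degree less than $k$ for which $\int|q_i(z)|^2/|F(\rho_iz)|^2$ is bounded. Fatou's lemma gives $\int|q/F|^2<\infty$. Then $q$ has $k$ distinct zeros, which is impossible. Therefore,

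$$\frac{M_m-M_n}{M_n-M_k}\ \longrightarrow\ \frac{2D(F)\,(1-n/m)}{nE(F)-2D(F)}\le\frac{2\tau\,(1-n/m)}{n-2\tau}. \qquad ∎$$

*Proof of Th. 1:* By Lem. 1 and the first identity in (6), $M_n-M_1\le(1/\tau_n-2/n)D_n$. The second identity in (6) then gives (3).

For optimality, take

$$F_n(z)\triangleq1-\sum_{\ell=1}^n\frac{\tau_n}{\ell-\tau_n}\,z^\ell. \tag{8}$$

By (2), $F_n(1)=0$ and

$$D(F_n)-\tau_nE(F_n)=-\tau_n+\sum_{\ell=1}^n\frac{\tau_n^2}{\ell-\tau_n}=0 .$$

Lem. 2 gives $\Gamma(1,n,n+1)\le2\tau_n(n-1)/(n-2\tau_n)$, which matches (3). ∎

## IV. Proof of Th. 2 via Delay Estimates

### A. Lower Bounds

Let $L\ge2$ be an integer. The weights $1/(l(l+1))$, $n\le l<m$, sum to $1/n-1/m$, and those with $l<Ln$ carry at least a fraction $1-1/L$ of this sum. Summing the second identity in (6) thus gives the following rule: if $\beta\ge0$ and every process satisfies $D_l\ge\beta(M_n-M_k)$ for $n\le l<Ln$, then

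$$\Gamma(k,n,m)\ge2\beta\Big(1-\frac1L\Big)\frac{n-k}{n}. \tag{9}$$

Note also that, for $i\le l$, the ratio $A_i/A_l$ is analytic on the closed disc and

$$\|A_i/A_l\|=1. \tag{10}$$

Indeed, its squared norm is the output variance of the filter $A_i$ under the AR model of order $l$.

**Lemma 3** (Earlier energies). *For $0\le i\le l$ and $l\ge1$, $\ E_i-M_1\le4\eta_lD_l$.*

*Proof:* Rescale so that $A_l=1-G$ with $G(0)=0$, and put $x=\eta_lD_l$. The Cauchy–Schwarz inequality and (7) give $\|G\|_\infty^2\le x$ and $M_1\ge1-x$.

Let $\xi=A_i/A_l$. Since $\xi(0)^2$ is the reciprocal of a prediction LMMSE, $\xi(0)^2\ge M_1\ge1-x$. By (10), $\|\xi-\xi(0)\|^2\le x$ and $\|\xi G\|^2\le x$. As $\xi G$ has no constant term,

$$E_i=\|\xi-\xi G\|^2=1-2\langle\xi-\xi(0),\xi G\rangle+\|\xi G\|^2\le1+3x\le M_1+4x. \qquad ∎$$

*Lower bound in (a):* By (6), monotonicity, and Lem. 3, for $n\le l<2n$,

$$M_n-M_k=\frac1n\sum_{i=k}^{n-1}(E_i-M_k)\le4\eta_{2n}\,\frac{n-k}{n}\,D_l .$$

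Apply (9) with $L=2$. ∎

Part (b) needs a version of Lem. 1 with $M_k$ in place of $M_1$. It is proved in App. A.

**Lemma 4** (Delay bound for a block). *For each $\epsilon\in(0,1/10)$ there is $\Lambda_\epsilon$ such that, whenever $\ln(n/k)\ge\Lambda_\epsilon$, every process satisfies*

$$E_n-M_k\le\Big(1+\frac{\ln(n/k)}{1-5\epsilon}\Big)D_n .$$

*Lower bound in (b):* Put $\Lambda=\ln(n/k)$ and $L=\lceil\Lambda\rceil$. For $n\le l<Ln$ we have $M_n\le M_l\le E_l$. For large $\Lambda$, Lem. 4 at order $l$ therefore gives

$$M_n-M_k\le\Big(1+\frac{\Lambda+\ln L}{1-5\epsilon}\Big)D_l .$$

Apply (9), let $\Lambda\to\infty$, and then let $\epsilon\to0$. ∎

*Lower bound in (c):* By (6), it suffices to prove $D_{n-1}\le(n+1)D_n$.

Fix $\mathbf C_n$. Since $D_n=n(E_n-M_n)/2$, we may assume that $t$ in (4) minimizes $E_n$. A minimizer exists because $A_n(0)=\cosh t\,A_{n-1}(0)$. Write $\tilde A_n(z)=z^nA_n(1/z)$. Then $dA_n/dt=\tilde A_n$, so $\langle A_n,\tilde A_n\rangle=0$ at the minimizer. Inverting (4) gives $A_{n-1}=\cosh t\,A_n-\sinh t\,\tilde A_n$. Hence

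$$E_{n-1}=(2\cosh^2t-1)E_n,\qquad\langle A_{n-1},A_n\rangle=E_n\cosh t .$$

By (10), $A_{n-1}=\sum_{i\ge0}\xi_iz^iA_n$ with $\sum_i\xi_i^2=1$. Two applications of the Cauchy–Schwarz inequality give

$$E_n^2\cosh^2t\le\sum_{i\ge0}\langle z^iA_n,A_n\rangle^2\le E_n\sum_{i\ge0}\sum_{\ell\ge i}a_\ell^2=E_n(E_n+D_n).$$

(The second of these is a form of an inequality of Gérard and Grellier [6].) Thus $E_{n-1}\le E_n+2D_n$. Finally, (5) gives $nM_n=nE_n-2D_n=nE_{n-1}-2D_{n-1}$, so

$$D_{n-1}=D_n+\tfrac n2(E_{n-1}-E_n)\le(n+1)D_n. \qquad ∎$$

### B. Upper Bounds

*Upper bound in (c):* Let $\vartheta=\pi/(n+1)$. Let $P$ be Fejér's sine polynomial, with coefficients $p_\ell\propto\sin((\ell+1)\vartheta)$ for $0\le\ell<n$, scaled to unit energy. It is proportional to $(1+z^{n+1})/(1-2z\cos\vartheta+z^2)$, so it has $n-1$ distinct zeros on the circle. Also, $p_\ell=p_{n-1-\ell}$ and $\sum_\ell p_\ell p_{\ell-1}=\cos\vartheta$. For $F=(1-\alpha z)P$, these identities give

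$$E(F)=1+\alpha^2-2\alpha\cos\vartheta,\qquad nE(F)-2D(F)=1-\alpha^2 .$$

With $\alpha=(1-\sin\vartheta)/\cos\vartheta$, we get $n-2D(F)/E(F)=1/\sin\vartheta$. Lem. 2 now yields

$$\Gamma(k,n,m)\le(n-k)(n\sin\vartheta-1)\quad\text{for all }k<n<m. \tag{11}$$

The case $k=n-1$ is the claim. ∎

The remaining examples use a *correction step*, which turns small values into exact zeros. Let $F$ be real, of degree less than $n$, with $|F|\le n^{-2}$ on a conjugation-invariant set $\Omega$ of $n$th roots of unity. Let $R$ be the polynomial of degree less than $n$ that equals $F$ on $\Omega$ and vanishes at the other $n$th roots of unity. Then $F-R$ is real and vanishes on $\Omega$. By the discrete Parseval identity,

$$E(R)\le n^{-4},\qquad D(R)\le n^{-3}. \tag{12}$$

*Upper bound in (a):* Put $s=\lceil\ln n\rceil$ and $d=n-k$. If $d<100s$, then (11) suffices. Otherwise $n>100$, and we take

$$F(z)=\Big(\frac1b\sum_{\ell=0}^{b-1}z^\ell\Big)^s,\qquad b=\lceil12n/d\rceil .$$

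Its degree is at most $12sn/d<n$, so $D(F)\le(12sn/d)E(F)$. Since $F(1)=1$, we also have $E(F)\ge1/n$.

Let $\Omega=\{e^{2\pi jt/n}:t\in\mathbb Z,\ d/3\le|t|\le n/2\}$. It omits at most $2d/3+1\le d$ roots of unity, so $|\Omega|\ge k$. On $\Omega$,

$$|F|\le\big(b\,|\sin(\pi t/n)|\big)^{-s}\le8^{-s}\le n^{-2}.$$

By (12) and the triangle inequalities for $\sqrt E$ and $\sqrt D$, the polynomial $F-R$ satisfies the hypotheses of Lem. 2 with $\tau=13sn/d\le0.13n$. Hence $\Gamma\le26s/0.74<36s$. ∎

The last example widens the null of the filter (8) at a negligible cost in delay. It is constructed in App. B.

**Lemma 5** (Many nulls with small delay). *Let $n\to\infty$ and $\ln(n/k)/\ln\ln n\to\infty$. There are real polynomials $F\ne0$ of degree less than $n$, with at least $k$ distinct zeros on the unit circle, such that $D(F)/E(F)=(1+o(1))/\ln(n/k)$.*

Lems. 2 and 5 give the upper bound in (b), which completes the proof of Th. 2. ∎

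## V. Tin versus Entropy Inequalities

For stationary Gaussian processes, the finitely many concavity inequalities describe $(H_1,\dots,H_n)$ completely. We now show that the Tin has no such description. Let $\mathcal K_n$ be the closed convex hull of the attainable vectors $(M_1,\dots,M_n)$. It is a cone, and it is polyhedral exactly when finitely many valid linear inequalities imply all the others.

**Theorem 3** (The Tin cone). *$\mathcal K_n$ is polyhedral if and only if $n\le3$. Moreover,*

$$\mathcal K_3=\Big\{0\le M_1\le M_2,\quad M_3-M_2\ge\tfrac{\sqrt3-1}{3}(M_2-M_1)\Big\}.$$

Without stationarity, non-polyhedrality is known for Shannon entropies (Matúš [7]) and for log–determinants (Boege and Bouthat [8]). We follow the strategy of Kaced and Romashchenko [9], also used in [8]: find an inequality on a face of the cone that no Lagrange multiplier extends beyond that face.

*Proof:* Cones in dimensions one and two are polyhedral. By Th. 1, $\mathcal K_3$ lies in the displayed cone, which is generated by

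$$(1,1,1),\qquad\big(0,\,1,\,1+\tfrac{\sqrt3-1}{3}\big),\qquad(0,0,1).$$

White noise attains the first vector. After rescaling, the processes built from $F_2$ in Lem. 2 approach the second. The third is approached by fixing $\mathbf C_2$, letting $t\to\infty$ in (4), and rescaling.

For $n>4$, the projection of $\mathcal K_n$ onto the first four coordinates is dense in $\mathcal K_4$. Projections of polyhedral cones are closed and polyhedral, so it remains to treat $n=4$.

By (6), we may use the linear coordinates $(E_0,E_1,E_2,E_3)$. Let $u,v\in(-1,1)$ be the values of $\tanh t$ in the first two steps of (4). Up to a common positive factor,

$$E_0=1-u^2,\qquad E_1=1+u^2,\qquad E_2=\frac{1+v^2+u^2(1+v)^2}{1-v^2}.$$

The third step gives $E_3=E_2\cosh2t+\chi\sinh2t$, where $\chi=2uv(1+v)/(1-v^2)$. So $E_3$ ranges over $[\sqrt{E_2^2-\chi^2},\infty)$.

Let $\mathcal A$ be the closure of the attainable set. A point of $\mathcal A$ with $E_0=0<E_1$ is a limit in which $u^2\to1$ and $v$ stays away from $\pm1$. For some $v\in(-1,1)$, it therefore satisfies $E_2=x(v)E_1$ and $E_3\ge y(v)E_1$, where

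$$x(v)=\frac{1+v+v^2}{1-v^2},\qquad y(v)=\frac{\sqrt{1+2v+2v^2}}{1-v^2}.$$

Conversely, $(0,1,x(v),y(v))\in\mathcal A$ for every $v\in(-1,1)$.

Since $\mathcal A$ is a closed cone in the non-negative orthant, it has a compact base, and every point of $\mathcal K_4$ is a finite sum of points of $\mathcal A$. Consider the section

$$\mathcal Q=\{(E_2,E_3):(0,1,E_2,E_3)\in\mathcal K_4\}.$$

Each of its points is a convex combination of points $(x(v),y(v))$, plus a non-negative vector. As $x'(v)=(1+4v+v^2)/(1-v^2)^2$, the unique minimizer of $x$ is $v_*=\sqrt3-2$. Thus $E_2\ge x(v_*)$ on $\mathcal Q$, and equality forces $E_3\ge y(v_*)$.

Suppose that $\mathcal Q$ is polyhedral. It has finitely many vertices, and its recession directions are non-negative. For a large enough $\lambda>0$, the function $E_3+\lambda E_2$ is then minimized over $\mathcal Q$ at $(x(v_*),y(v_*))$. Hence $v_*$ minimizes $y+\lambda x$, so $y'(v_*)=0$. However,

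$$\frac{y'(v)}{y(v)}=\frac{(1+4v+v^2)+2v^2(1+v)}{(1+2v+2v^2)(1-v^2)}$$

is positive at $v_*$, a contradiction. ∎

## VI. Non-Stationary and Vector Processes

The improvements above depend on the process being both scalar and stationary. For a PD covariance matrix $\mathbf C$ of size $n$, with principal submatrices $\mathbf C_{\mathcal S}$, put

$$M_k^{(n)}\triangleq\binom nk^{-1}\sum_{\mathcal S\subseteq[n]:\,|\mathcal S|=k}\frac1k\operatorname{tr}\mathbf C_{\mathcal S}^{-1}.$$

By [2, Th. 8], this is non-decreasing in $k$. For a WSS vector process, put $M_k=\frac1k\operatorname{tr}\mathbf C_k^{-1}$, where $\mathbf C_k$ is the block covariance matrix of $k$ consecutive vectors.

**Theorem 4** (No further inequalities). *Let $n\ge2$ and $\mu_1,\dots,\mu_n>0$.*

*(a) Some PD matrix has $M_k^{(n)}=\mu_k$ for all $k\in[n]$ if and only if $(\mu_k)$ is constant or strictly increasing.*

*(b) If $(\mu_k)$ is strictly increasing, then some WSS process in $\mathbb R^{2n-1}$ has $M_k=\mu_k$ for all $k\in[n]$.*

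The construction borrows polynomial sampling from Shamir's secret sharing [10]. The conclusion is akin to the result of Cover and Van Campenhout on orderings of measurement subsets [11].

*Proof:* Recall that each diagonal entry of an inverse covariance matrix is the reciprocal of the LMMSE of that variable given the rest [2, Lem. 2].

*Necessity in (a):* Choose a uniformly random set $\mathcal S$ of size $k+1$ and a random ordered pair $i\ne\ell$ in it. Then $M_{k+1}^{(n)}$ is the mean reciprocal LMMSE of $X_i$ given the variables in $\mathcal S\setminus\{i\}$. Likewise, $M_k^{(n)}$ is this mean with $X_\ell$ withheld. If the two are equal, withholding $X_\ell$ never increases the error, so every coefficient of every such estimator vanishes. Then $\mathbf C$ is diagonal and the whole sequence is constant. Multiples of the identity attain all constant sequences.

*Basic construction:* Let $\mu$ be strictly increasing, let $p\ge n-1$, and let $W_0,\dots,W_p$ be independent standard Gaussians. Put

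$$Z_i=\sum_{\ell=0}^{p-1}(\epsilon i)^\ell W_\ell\quad(i\in[p]),\qquad Y=\sum_{\ell=0}^{n-2}\sqrt{\frac1{\mu_{\ell+1}}-\frac1{\mu_{\ell+2}}}\;W_\ell+\frac{W_p}{\sqrt{\mu_n}} .$$

For $\epsilon>0$, these $p+1$ variables are linearly independent. The span of any $k-1$ of the $Z_i$ has a basis of divided differences, and these tend to $W_0,\dots,W_{k-2}$ as $\epsilon\to0$. Hence, for $k\in[n]$, the reciprocal LMMSE of $Y$ given any $k-1$ of the $Z_i$ tends to $\mu_k$. Multiplying the $Z_i$ by a constant $L$ leaves these errors unchanged. For fixed $\epsilon$, it sends the contributions of the $Z_i$ to any Tin to zero as $L\to\infty$.

*Approximation in (a):* Take $p=n-1$ and the vector $(Y/\sqrt n,LZ_1,\dots,LZ_{n-1})$. A fraction $k/n$ of the $k$-subsets contain the first coordinate. So $M_k^{(n)}$ is arbitrarily close to $\mu_k$ if we choose $\epsilon$ small and then $L$ large.

*Approximation in (b):* Take $p=2n-2$, and relabel the $Z_i$ by $0<|i|<n$. From independent copies $(Y^{(t)},Z^{(t)})$, $t\in\mathbb Z$, form

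$$\mathbf X_t=\Big(Y^{(t)},\ \big(LZ_i^{(t-i)}\big)_{0<|i|<n}\Big).$$

A window of $k\le n$ consecutive times contains $k$ copies of $Y$, each with exactly $k-1$ of its own $Z_i$. So $M_k$ is again arbitrarily close to $\mu_k$.

*Exact attainment:* Let $\mathcal B$ be a closed ball of positive, strictly increasing sequences, centered at the target $\mu^*$. Both approximations are uniform on $\mathcal B$. For suitable $\epsilon$ and $L$, the attained sequence $\Psi(\mu)$ is thus continuous in $\mu$, and its distance from $\mu$ is at most the radius of $\mathcal B$. Brouwer's theorem gives a fixed point of $\mu\mapsto\mu^*+\mu-\Psi(\mu)$, at which $\Psi(\mu)=\mu^*$. ∎

## VII. Discussion

The two monotonicity theorems of [2] admit different amounts of improvement. The theorem for subsets admits none beyond its equality case. The theorem for scalar stationary processes can be strengthened at every order $n\ge2$, with the optimal constant in Th. 1, and from four samples on no finite list of linear inequalities exhausts the improvements.

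Two gaps remain. When $k$ is proportional to $n$, the bounds of Th. 2(a) differ by a factor of order $\ln^2n$. For three consecutive orders, the bounds of Th. 2(c) differ by a factor that tends to $\pi-1$. The upper bound there is exact for $n=2$ by Th. 1, and we do not know whether it is exact for all $n$.

## Appendix A. Proof of Lem. 4

The idea is that small delay permits only a few large covariance eigenvalues, and that these have little effect on $M_k$.

All quantities in the lemma depend only on $\mathbf C_{n+1}$. After rescaling, we may thus assume that the spectrum is $1/|A|^2$, with $A=A_n=1-G$ and $G(0)=0$. Write $D=D_n$ and $\Lambda=\ln(n/k)$. Then $\|G\|^2\le D$ and $E_n\le1+D$.

If $D\Lambda\ge1-5\epsilon$, the lemma follows from $M_k\ge0$. If $D=0$, the process is white and the lemma is trivial. Assume therefore that

$$0<D<(1-5\epsilon)/\Lambda. \tag{13}$$

For $\Lambda\ge\epsilon^{-2}$, this gives $D\le\epsilon^2$. We shall prove $M_k\ge1-O_\epsilon(D)$, where the implied constant depends only on $\epsilon$. Then $E_n-M_k\le O_\epsilon(D)$, which proves the lemma for large $\Lambda$.

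Let $\nu\in[n,2n]$ be a multiple of $k$. Let $\mathbf K=\mathbf C_\nu^{-1}$, and let $\mathbf T$ be the $\nu\times\nu$ Toeplitz matrix with symbol $|A|^2$. The Cauchy–Schwarz inequality on the circle gives $(q^Tp)^2\le(q^T\mathbf Tq)(p^T\mathbf C_\nu p)$. Taking $p=\mathbf Kq$, and using (5), we obtain

$$\mathbf K\preceq\mathbf T,\qquad\operatorname{tr}(\mathbf T-\mathbf K)=2D. \tag{14}$$

*Counting the exceptional eigenvalues:* Let $r$ be the number of eigenvalues of $\mathbf K$ below $\epsilon^2$. If $r\ge1$, take corresponding orthonormal eigenvectors $q_1,\dots,q_r$, and put $w=\frac1r\sum_i|q_i|^2$ on the circle. Then $\int w=1$, and $0\le w\le\nu/r$ by Bessel's inequality. By (14),

$$\int|A|^2w\le\epsilon^2+2D\le3\epsilon^2 .$$

Hence $|\int Aw|\le2\epsilon$, and $|\int Gw|\ge1-2\epsilon$. The Fourier coefficients of $w$ satisfy $|\hat w_\ell|\le1$ and $\sum_\ell|\hat w_\ell|^2\le\nu/r$. Splitting the sum below at $\ell=\nu/r$ gives

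$$1-4\epsilon\le\Big|\int Gw\Big|^2\le D\sum_{\ell\ge1}\frac{|\hat w_\ell|^2}{\ell}\le D\Big(2+\ln\frac\nu r\Big).$$

This step is an eigenvalue version of Beurling's level-set estimate for functions of finite Dirichlet integral (see [12]). Together with (13) and $\nu/k\le2e^\Lambda$, it yields

$$\frac rk\le2\exp\Big(\Lambda+2-\frac{1-4\epsilon}{D}\Big)\le2e^2e^{-\epsilon/D}\le\frac{15D}{\epsilon}. \tag{15}$$

This also holds when $r=0$. In particular, $r<k$ for large $\Lambda$.

*Bounding the other eigenvalues:* Let $\phi(y)=1/y$ for $y\ge\epsilon^2$, and extend $\phi$ to $[0,\epsilon^2]$ by its tangent at $\epsilon^2$. This function is positive, bounded, convex, and $\epsilon^{-4}$-Lipschitz, and its derivative is Lipschitz. For all complex $g$,

$$\phi(|1-g|^2)\le1+2\operatorname{Re}g+O_\epsilon(|g|^2).$$

This follows from Taylor's theorem when $|g|\le1$, and from boundedness otherwise. Since $\int G=0$, we get $\int\phi(|A|^2)\le1+O_\epsilon(D)$.

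Each eigenvalue of $\mathbf T$ equals $\int|A|^2|q|^2$ for its unit eigenvector $q$, and the functions $|q|^2$ sum to $\nu$ over an orthonormal basis. Jensen's inequality thus gives $\operatorname{tr}\phi(\mathbf T)\le\nu\int\phi(|A|^2)$. By (14), the ordered eigenvalues of $\mathbf T$ exceed those of $\mathbf K$ by non-negative amounts that sum to $2D$. Therefore,

$$\operatorname{tr}\phi(\mathbf K)\le\operatorname{tr}\phi(\mathbf T)+2\epsilon^{-4}D\le\nu\big(1+O_\epsilon(D)\big). \tag{16}$$

*Passing to a block:* Split the spectral decomposition as $\mathbf C_\nu=\mathbf C'+\mathbf C''$, where $\mathbf C''$ collects the $r$ eigenvalues above $\epsilon^{-2}$. Then $\operatorname{tr}\mathbf C'\le\operatorname{tr}\phi(\mathbf K)$. By (16), one of the $\nu/k$ consecutive diagonal $k\times k$ blocks of $\mathbf C'$ has trace at most $k(1+O_\epsilon(D))$.

The corresponding block of $\mathbf C_\nu$ is $\mathbf C_k$. The corresponding block of $\mathbf C''$ has rank at most $r$, so its kernel contains orthonormal vectors $e_1,\dots,e_{k-r}$. Hence

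$$kM_k\ge\sum_ie_i^T\mathbf C_k^{-1}e_i\ge\sum_i\frac1{e_i^T\mathbf C_ke_i}\ge\frac{(k-r)^2}{k\,(1+O_\epsilon(D))}.$$

With (15), this gives $M_k\ge1-O_\epsilon(D)$. ∎

## Appendix B. Proof of Lem. 5

Put $\Lambda=\ln(n/k)$ and

$$s=\lceil\ln n\rceil,\qquad\delta=ks^2/n,\qquad q=\lfloor n/(ks^5)\rfloor .$$

The assumption gives $q\to\infty$ and $\ln q\sim\Lambda$, so $\tau_q\sim1/\Lambda$. Also, $q\delta\le s^{-3}$. All the estimates below are for large $n$. With $F_q$ as in (8), define

$$V(z)=\frac{1-z}{1-(1-\delta)z}=1-\frac{\delta z}{1-(1-\delta)z},\qquad\Phi=F_qV^s .$$

*The added delay:* We have $\|V\|_\infty\le1+\delta$, so $\|V^i\|_\infty\le2$ for $i\le s$. Also, $D(V)=(2-\delta)^{-2}\le1$. Write $F_q=(1-z)B$. By (2), the $q$ coefficients of $B$ lie in $[0,1]$, so $\|zB\|_\infty\le q$ and $D(zB)\le q^2$. The identity $(1-z)(V-1)=-\delta zV$ gives

$$\Phi-F_q=-\delta\,zB\sum_{i=1}^sV^i .$$

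Since $\pi D(f)$ is the area integral of $|f'|^2$ over the disc, the chain and product rules give $\sqrt{D(V^i)}\le2i$ and

$$\sqrt{D(\Phi-F_q)}\le\delta q\,(2s^2+2s)\le4/s .$$

The same bound holds for $\sqrt{E(\Phi-F_q)}$, because this difference has no constant term.

*Truncation:* On $|z|\le1+\delta/2$ we have $|V|\le4$ and $|F_q|\le3$. By Cauchy's estimate, the coefficients of $\Phi$ satisfy $|\Phi_\ell|\le3\cdot4^s(1+\delta/2)^{-\ell}$. As $n\delta\ge s^2$, it follows that $\sum_{\ell\ge n}\ell|\Phi_\ell|\le n^{-3}$. Let $\Phi^{(n)}$ be the truncation of $\Phi$ to degrees below $n$.

*Creating the zeros:* Let $\Omega=\{e^{2\pi jt/n}:t\in\mathbb Z,\ |t|\le k\}$, a set of $2k+1$ points. On $\Omega$ we have $|V|\le2\pi k/(n\delta)=2\pi/s^2$, and hence

$$|\Phi^{(n)}|\le2(2\pi/s^2)^s+n^{-3}\le n^{-2}.$$

The correction step turns $\Phi^{(n)}$ into a real polynomial $F$ of degree less than $n$ that vanishes on $\Omega$.

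By (12) and the bounds above, $\sqrt{E(F-F_q)}$ and $\sqrt{D(F-F_q)}$ are both $O(1/s)$. This is $o(\sqrt{\tau_q})$, since $\Lambda\le s$. Finally, $E(F_q)\ge1$ and $D(F_q)=\tau_qE(F_q)$, so

$$D(F)/E(F)=(1+o(1))\,\tau_q=(1+o(1))/\Lambda. \qquad ∎$$
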